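# Shuffling Matters: On the Limits of the Directional Bias of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zou, Braverman and Gu (2021) showed that SGD with a moderate learning rate can leave its error along the top eigenvector of the data matrix, the best direction at a given training loss. Their data are so close to orthogonal that this eigenvector is essentially a single sample. We ask how far the phenomenon extends when many samples share the eigenvector. For sampling *with replacement*, we prove a ceiling that holds for every dataset and every learning rate schedule: with high probability, the Rayleigh quotient of the error is $O(\theta\log^2 n)$. For $n$ samples of equal norm, $\theta$ is the largest Rayleigh quotient of one sample. At moderate rates the logarithm disappears and mini-batches are covered. We then show that *reshuffling* can exceed $\theta$ by a factor of order $\sqrt n$, the largest possible. On data of the kind used by Wu et al., shifted by a small mean, $O(\log n)$ reshuffled epochs give a nearly optimal estimation error, while every with-replacement schedule is suboptimal by $\tilde\Omega(\sqrt n)$. With equal norms, reshuffling too fails on such data under every schedule.

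## 1 Introduction

Two algorithms that reach the same training loss can end at very different distances from the solution. In linear regression the distance depends on the *direction* of the remaining error, and it is smallest along the top eigenvector of the data matrix. Wu et al. (2021) proved that *stochastic gradient descent* (SGD) with a moderate, annealed learning rate finds this direction, whereas *gradient descent* (GD) at the same rates finds the worst one.

Their analysis concerns the *localized regime*. Pairwise correlations are below $1/n$, so the top eigenvector is close to the longest sample. The learning rate is tuned so that this sample alone is unstable.

In the *delocalized regime*, a large eigenvalue comes from a weak feature shared by many samples, such as a nonzero mean. Here the potential gain is much larger, since the top eigenvalue can grow with $n$ while sample norms stay bounded. But no single sample can be made unstable to expose that direction. We ask whether any schedule finds it, and make the following contributions.

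1. We prove a limit on the directional bias of SGD with replacement (Theorem 1). It needs no distributional assumption, is uniform in the training time, and describes typical runs rather than moments.
2. We construct data and a short schedule on which reshuffled SGD passes this limit by the largest possible order and aligns with a delocalized eigenvector (Theorem 2). This extends the conclusion of Wu et al. to condition number $\Theta(\sqrt n)$ with comparable sample norms.
3. We give a closely related dataset on which no reshuffled schedule succeeds (Theorem 3).

## 2 Preliminary

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ have nonzero columns, with labels $y_i=w_*^\top x_i$. Put $H=XX^\top$, $K=X^\top X$ and $\gamma_1=\|K\|$. Let $v$ be the projection of $w-w_*$ onto the span of the data. The training loss is $\|X^\top v\|^2/n$. A step on a batch $i_1,\dots,i_b$ with learning rate $\eta$ is

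$$v\leftarrow v-\omega\sum_{j=1}^b x_{i_j}x_{i_j}^\top v,\qquad \omega=2\eta/b .$$

We call $\omega$ the *rate*, and compare two sampling schemes.

- **With replacement.** All indices are independent and uniform. Each step has its own rate.
- **Reshuffled.** Each epoch visits the samples one at a time in a fresh uniform order. Each epoch has its own rate. This is the algorithm of Wu et al. with $b=1$.

A *schedule* is a finite sequence of nonnegative rates. It may depend on $X$, but not on the randomness of the run. Its output is denoted $v_T$. The start is *isotropic* if $v_0$ is standard Gaussian on the span of the data, as when $w_0=0$ and $w_*\sim N(0,I)$.

### 2.1 Direction and estimation error

The Rayleigh quotient is $R(v)=\|X^\top v\|^2/\|v\|^2$, with $R(0)=0$. The estimation error of Wu et al. is, up to scale, $\Delta(v)=\|v\|^2$. Let $\Delta^*(v)$ be its minimum among points with the same training loss as $v$. Then

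$$\Delta(v)/\Delta^*(v)=\gamma_1/R(v)\qquad(v\neq0).\tag{1}$$

Our bounds use the quantities

$$\lambda=\min_i\|x_i\|^2,\qquad \sigma^2=\max_i x_i^\top Hx_i=\max_i\sum_jK_{ij}^2,\qquad \theta=\sigma^2/\lambda .$$

For equal norms, $\theta=\max_iR(x_i)$.

## 3 Warming Up: A Two-Class Case Study

This section gives informal motivation. Take $K=\operatorname{diag}(\ell_i)+\delta\mathbf 1\mathbf 1^\top$ and write $\rho=n\delta$. Let $\ell_i=7/8+\varsigma_i/8$, where half of the signs $\varsigma_i$ are $+1$ and half are $-1$. For $1\ll\rho\ll\sqrt n$ we have $\gamma_1\approx\rho$ and $\theta=O(1)$. The top eigenvector is nearly parallel to the sample mean.

Write $v=\sum_i a_ix_i$ and start from $a_i=\varsigma_i-1/(8\rho)$. The residuals are $x_i^\top v\approx\frac78\varsigma_i$, and $R(v)\approx 7/8$. At rate $8/7$, visiting sample $i$ subtracts about $\varsigma_i$ from $a_i$. The two classes arrive equally often, so their effects on the other residuals nearly cancel.

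After one reshuffled epoch every $\varsigma_i$ has been removed. What remains is the constant $-1/(8\rho)$ and a centered error of size $1/\rho+\sqrt\delta$. They contribute order $n/\rho$ and $n(\rho^{-2}+\delta)$ to $\|v\|^2$, respectively. The constant dominates, so $v$ has turned to the top eigenvector.

With replacement, $n$ steps miss a constant fraction of the samples, and their coefficients swamp the constant. We show below that no schedule repairs this, and that reshuffling can reach the special starting point from an isotropic one.

## 4 Main Results

Proofs are in the appendices.

### 4.1 The limit of sampling with replacement

**Theorem 1 (A ceiling for all data and schedules).** *There are absolute constants $C,c>0$ such that SGD with replacement satisfies the following, for every dataset, every $v_0$ and every $m\ge1$.*

*(a) Let $b=1$ or $b\le n\lambda/(16\gamma_1)$. For every schedule with rates at most $4/\lambda$,*

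$$\mathbb P\big(R(v_T)\ge m\theta\big)\le\frac Cm\Big(1+\frac{R(v_0)}\theta\Big).$$

*(b) Let $b=1$. For every schedule, the same bound holds with the additional term $Cne^{-c\sqrt m}$.*

*For an isotropic start, the factor $1+R(v_0)/\theta$ can be dropped.*

**Remark 1.** Part (a) covers all the rates used for SGD by Wu et al. It reaches twice the rate at which every individual sample is unstable. For equal norms, its batch condition is $b\lesssim\operatorname{tr}H/\gamma_1$, which is the order of the critical batch size of Ma et al. (2018).

**Remark 2.** The level $\theta$ is attainable. Suppose the norms are equal and $R(x_i)=\theta$ for every $i$. From an isotropic start, one step with $b=1$ and $\omega\to\infty$ makes $v$ parallel to a sample, so $R(v)\to\theta$.

### 4.2 The directional bias of reshuffled SGD

Consider Gram matrices

$$K=\Lambda+\delta\mathbf 1\mathbf 1^\top+\Xi,\qquad \Lambda=\operatorname{diag}(\ell_i),\quad \ell_i\in[\tfrac34,1],\quad|\Xi_{ij}|\le n^{-3},\quad\rho=n\delta .\tag{2}$$

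We say that the norms have *gap $g$* if some $\mu$ satisfies

$$\sum_i\frac1{\ell_i-\mu}=0,\qquad\min_i|\ell_i-\mu|\ge g .\tag{3}$$

For example, let $x_i=\zeta_i\xi_i+x_0$, with $\xi_i$ uniform on the unit sphere, $\zeta_i^2$ uniform on $\{3/4,1\}$, and a fixed $x_0$ with $\|x_0\|^2=\delta\le1$. This is the model of Wu et al. with a mean added. For $d\ge n^7$, concentration on the sphere gives (2) with high probability. The root $\mu$ tends to $7/8$, so (3) holds with $g=1/10$.

**Theorem 2 (Reshuffling passes the ceiling).** *Fix $g\in(0,1/8]$ and $\epsilon\in(0,1)$. There is $c\in(0,1]$ such that the following holds for all large $n$. Assume (2), (3) and $\log^2n\le\rho\le c\sqrt n$. Set*

$$\omega_0=\frac{\log\rho}\rho,\qquad\omega_\pm=\frac1{\mu\pm1/4},\qquad k=\lceil g^{-2}\log n\rceil .$$

*From an isotropic start, run reshuffled SGD for $k$ repetitions of the five-epoch cycle $(\omega_0,\omega_-,\omega_0,\omega_+,\omega_0)$, and then for two epochs $(\omega_0,1/\mu)$. With probability at least $1-\epsilon$, the training loss falls by a factor of at least $n^{100}$, and*

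$$R(v_T)\ge(1-\epsilon)\gamma_1 .$$

**Remark 3.** All these rates are at most 2. Here $\theta\le3$ and $\gamma_1\ge\rho$, so the choice $\rho=c\sqrt n$ exceeds $\theta$ by a factor of order $\sqrt n$. This order cannot be improved, because $\gamma_1\le\sqrt n\,\theta$ for every dataset (Lemma 1).

Some hypothesis on the norms is necessary.

**Theorem 3 (Equal norms defeat every reshuffled schedule).** *Let $K=I+(\rho/n)\mathbf 1\mathbf 1^\top$ with $\log^2n\le\rho\le\sqrt n$, so that $\gamma_1=1+\rho$. For an absolute constant $C$ and every schedule, reshuffled SGD from an isotropic start satisfies*

$$\mathbb P\big(R(v_T)\ge C\log n\big)\le C/\log n .$$

### 4.3 Effects on the estimation error

**Corollary 4.** *Take the data of Theorem 2 with $\rho=c\sqrt n$ and an isotropic start. For some $c'=c'(g,\epsilon)>0$ and all large $n$, each statement below holds with probability at least $1-\epsilon$.*

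- *Reshuffled SGD with the schedule of Theorem 2 has $\Delta\le\Delta^*/(1-\epsilon)$.*
- *SGD with replacement, with $b=1$ and any schedule, has $\Delta\ge c'(\sqrt n/\log^2n)\,\Delta^*$.*
- *SGD with replacement, with $b\le\sqrt n/32$ and rates at most 4, has $\Delta\ge c'\sqrt n\,\Delta^*$.*
- *GD with learning rates $\eta_t\le n/(2\gamma_1)$ has $\Delta\ge c'\sqrt n\,\Delta^*$.*

This follows from (1), Theorems 1 and 2, and parts (iii) and (iv) of Lemma 1.

**Remark 4.** The quantity $\Delta$ is a parameter error. It measures excess test loss when test features are isotropic. We make no claim about test loss under the shifted distribution.

## 5 Related Work

**The directional bias of SGD.** Luo et al. (2022) extended the result of Wu et al. to kernel regression with replacement, for a ratio of expectations and a diagonally dominant Gram matrix. Both works treat the localized regime and particular schedules. GD can also align with the top eigenvector when its learning rate is near or above its own stability threshold (Nakkiran, 2020; Beugnot et al., 2022). Very large batches imitate GD, so Theorem 1 needs some restriction on $b$.

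**Drift toward flat directions.** The closest predecessor of Theorem 1 is Steinerberger (2020). He introduced $\max_iR(x_i)$ in a one-step bound on the expected residual of randomized Kaczmarz, and our expansion of the residual is his. Steinerberger (2021) and Chen and Nakatsukasa (2024) track expected eigencomponents. Wang and Wu (2023) use the geometry of the noise to show that SGD escapes sharp minima partly along flat directions. For additive Gaussian noise, Deng et al. (2026) show that high gradient alignment decreases in expectation after one step of any size. To our knowledge, none of these works bounds the random quotient $R(v_T)$ for arbitrary data and schedules.

**Shuffling versus replacement.** Comparisons of the two schemes have mainly concerned convergence rates and mean dynamics (Recht and Ré, 2012; Lok et al., 2024). In sample coordinates, SGD is coordinate descent on $K$. Lee and Wright (2019) and Wright and Lee (2020) analyzed its random-permutation version on diagonal-plus-rank-one matrices. They bound expected objective values under exact line search. We use the same matrix family, with much weaker correlations, to study the direction of the error.

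## 6 Discussions

**Sampling schemes.** Wu et al. note that their results should extend to sampling with replacement. We do not dispute this under their assumptions. Corollary 4 shows that the two schemes separate polynomially once the features have a small mean.

**Cyclic learning rates.** Each part of the schedule in Theorem 2 has a role. Slow epochs bring the mean residual close to zero. Moderate epochs then act as a polynomial filter that isolates the contrast between the two groups of norms. The last epoch removes this contrast, as in Section 3.

**Key technical challenges.** Moments of long random matrix products can be dominated by rare runs. We therefore follow a bounded potential, the Laplace transform of $1/R$. In Theorem 2 the initial signal is smaller than the error of one epoch. We handle this by transposing the product and using the Gaussian start, a device familiar from streaming PCA (Jain et al., 2016). In Theorem 3 a single epoch can shrink the error by a polynomial factor. We use cyclic shifts of the order to show that the end of an epoch resembles a typical time within it.

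## 7 Conclusion and Future Work

With replacement, SGD cannot find a direction much sharper than its samples, provided their norms are comparable. With reshuffling it can, by the largest possible order, though not on all data.

Our lower bounds concern stopping times fixed in advance, and our reshuffling results use $b=1$. We do not know whether the logarithms in Theorems 1(b) and 3 are necessary, or whether reshuffling obeys the ceiling on every dataset with equal norms.

## A Preliminaries

Constants $C,c$ may change from line to line. They are absolute, except that they may depend on $g$ in Appendix B.2. We use Chebyshev's association inequality: reweighting a distribution on $\mathbb R$ by a nonnegative, nonincreasing function cannot raise its mean, and a nondecreasing one cannot lower it.

### A.1 General data

**Lemma 1.**

1. *(i) $\sigma\ge\lambda$ and $\gamma_1^2\le n\sigma^2$. Hence $\gamma_1\le\sqrt n\,\theta$.*
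2. *(ii) The matrix $(K_{ij}^2)$ has norm at most $\sigma^2$, and $\sum_i(x_i^\top v)^4\le\sigma^2\|v\|^4$.*
3. *(iii) An isotropic start has $\mathbb ER(v_0)\le\theta$.*
4. *(iv) $R((I-tH)v)\le R(v)$ for $0\le t\le1/\gamma_1$.*

*Proof.* (i) Use $\sigma\ge K_{ii}$ and $\gamma_1\le\|K\|_F$.

(ii) The matrix is symmetric and nonnegative, with row sums at most $\sigma^2$. It is the Gram matrix of the vectors $x_i\otimes x_i$. Test these against $v\otimes v$.

(iii) We have $\mathbb ER(v_0)=\operatorname{tr}H/\operatorname{rank}H\le\operatorname{tr}H^2/\operatorname{tr}H\le\sigma^2/\lambda$.

(iv) The step reweights the spectral distribution of $v$ by $(1-t\gamma)^2$, which is nonincreasing on $[0,\gamma_1]$. ∎

### A.2 One reshuffled epoch on shifted data

Under (2), write $v=Xa$ and define

$$\mathbf e=\mathbf 1/\sqrt n,\quad\Pi=I-\mathbf e\mathbf e^\top,\quad z=\Pi a,\quad s=\rho\langle\mathbf e,a\rangle,\quad\nu=s+\langle\mathbf e,\Lambda a\rangle .$$

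Then $a=z+s\mathbf e/\rho$, and

$$X^\top v=\Lambda a+s\mathbf e+\Xi a,\qquad\|v\|^2=a^\top(\Lambda+\Xi)a+s^2/\rho .\tag{4}$$

Suppose $\Xi=0$, so the residual vector is $r=X^\top v=\Pi\Lambda a+\nu\mathbf e$. Run one epoch in the order $\pi$ at rate $\omega$, and put $q=1-\omega\delta$.

Step $t$ subtracts $\psi_t=\omega(r_{\pi_t}-F_{t-1})$ from $a_{\pi_t}$, where $F_t=\delta\sum_{j\le t}\psi_j$. Thus $F_t=qF_{t-1}+\omega\delta r_{\pi_t}$, and the new value of $s$ is $s'=s-\sqrt nF_n$. Solving the recursion gives

$$\psi_t=\omega\Big((\Pi\Lambda a)_{\pi_t}+\frac{q^{t-1}\nu}{\sqrt n}-N_{t-1}\Big),\qquad s'=s-(1-q^n)\nu-\sqrt nN_n,\tag{5}$$

where $N_t=\omega\delta\sum_{j\le t}q^{t-j}(\Pi\Lambda a)_{\pi_j}$.

## B Proofs of the Theorems in the Main Text

### B.1 SGD with replacement

We may assume $m\ge16$ and $M:=m\theta\le\gamma_1$, since Theorem 1 is trivial otherwise. Put $p=b/n$. Then

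$$p\gamma_1\le\lambda/16,\qquad p\sigma^2\le\lambda^2 .\tag{6}$$

For $b>1$ the first inequality is assumed. For $b=1$ it follows from $\gamma_1/n\le\sigma^2/\gamma_1\le\lambda/m$. The second follows from the first and $\sigma^2\le\lambda\gamma_1$.

Define $\Phi(v)=\exp(-M/R(v))$ and $\Phi(0)=0$. Let $v'$ be the result of one step from a fixed $v$.

**Lemma 2 (Moderate rates).** *If $\omega\le4/\lambda$ and $\kappa=\omega^2p\sigma^2$, then $\mathbb E\Phi(v')\le e^{-m\kappa/4}\Phi(v)+C\kappa$.*

**Lemma 3 (Large rates).** *If $b=1$ and $\omega>4/\lambda$, then $\mathbb E\Phi(v')\le(1-\frac1{40n})\Phi(v)+e^{-\sqrt m/320}$.*

*Proof of Theorem 1.* In Lemma 2, (6) gives $m\kappa=\omega^2\lambda pM\le1$, so $e^{-m\kappa/4}\le1-m\kappa/8$. Induction on the steps yields

$$\mathbb E\Phi(v_T)\le\max\big\{\Phi(v_0),\ 8C/m,\ 40ne^{-\sqrt m/320}\big\}.$$

The last term is needed only in case (b). Now use $\Phi(v_0)\le R(v_0)/M$ and $\mathbb P(R(v_T)\ge M)\le e\,\mathbb E\Phi(v_T)$. For an isotropic start, average with Lemma 1(iii). ∎

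### B.2 Reshuffled SGD with a gap in the norms

Let $G=\Pi\Lambda\Pi$, acting on $\mathbf e^\perp$. Put $[v]=\|z\|+|s|$ and $\iota=\omega_0+\sqrt\delta$. The assumptions give $k\iota\to0$. We write $O_2(t)$ for a random quantity whose $L^2$ norm is at most $Ct$. By (4),

$$\|z\|^2/2\le\|v\|^2,\qquad\|v\|+\|X^\top v\|\le C[v],\qquad[v]\le C\sqrt\rho\,\|v\| .\tag{7}$$

**Lemma 4 (Two epochs).** *For $0\le\omega\le2$, two epochs at rates $(\omega_0,\omega)$ send a fixed $v$ to a point with coordinates*

$$z^+=(I-\omega G)z+O_2(\iota[v]),\qquad s^+=-\langle\mathbf e,\Lambda z\rangle+O_2(\iota[v]).$$

*Proof of Theorem 2.* Let $f$ be the unit vector along $(\Lambda-\mu)^{-1}\mathbf 1$. By (3), $\mu\in(3/4,1)$, $f\perp\mathbf e$, and $\Lambda f=\mu f+\chi\mathbf e$ with $|\chi|\ge g$. Hence $Gf=\mu f$. By Cauchy interlacing, $G$ has no other eigenvalue in $(\mu-g,\mu+g)$, counting multiplicity.

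We have $(I-\omega_+G)(I-\omega_-G)=c_\mu Q$, where

$$Q=I-16(G-\mu)^2,\qquad c_\mu=-(16\mu^2-1)^{-1},\qquad\tfrac1{15}\le|c_\mu|\le\tfrac18 .$$

The operator $Q$ fixes $f$ and has norm at most $1-16g^2$ on $f^\perp$.

Divide the iterate by $c_\mu$ after each cycle, which does not change $R$. Apply Lemma 4 with $\omega=\omega_-$, $\omega_+$ and $0$. One rescaled cycle then satisfies

$$z^+=Qz+O_2(\iota[v]),\qquad s^+=-\langle\mathbf e,\Lambda z^+\rangle+O_2(\iota[v]).\tag{8}$$

Let $M_j$ be the linear map of the first $j$ rescaled cycles, and let $v_j=M_jv_0$.

*Step 1: the signal survives.* Each single-step matrix is symmetric, and the reverse of a uniform order is uniform. So $M_j^\top$ is distributed as $j$ rescaled cycles with $\omega_+$ and $\omega_-$ exchanged. Such cycles also satisfy (8).

Start them from $Xf$, which has $z=f$ and $s=0$. Let $Z_j$ and $W_j$ be the $L^2$ norms of $z$ and $[v]$ after $j$ cycles. By (8),

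$$Z_{j+1}\le Z_j+C\iota W_j,\qquad W_{j+1}\le2Z_{j+1}+C\iota W_j .$$

Since $k\iota\to0$, induction gives $W_j\le5$ for $j\le k$. Summing the errors in (8) shows that $z=f+O_2(k\iota)$ after $k$ cycles. By (7), $\mathbb E\|M_j^\top Xf\|^2\le C$ for $j\le k$, and $\|M_k^\top Xf\|\ge1/2$ with probability $1-o(1)$.

Given the orders, $\beta_j:=\langle Xf,v_j\rangle$ is a centered Gaussian with variance $\|M_j^\top Xf\|^2$. Therefore

$$\mathbb E\beta_j^2\le C\quad(j\le k),\qquad\mathbb P(|\beta_k|\le t)\le2t+o(1).\tag{9}$$

*Step 2: the rest contracts.* Write $z_j,s_j$ for the coordinates of $v_j$. By (4) and $\Lambda f=\mu f+\chi\mathbf e$,

$$\beta_j=\mu\langle f,z_j\rangle+O(\iota[v_j]).\tag{10}$$

Let $Y_j$ and $V_j$ be the $L^2$ norms of $z_j-\langle f,z_j\rangle f$ and $[v_j]$. Equations (8)–(10) give

$$Y_{j+1}\le(1-16g^2)Y_j+C_1\iota V_j,\qquad V_{j+1}\le2Y_{j+1}+C+C\iota(V_j+V_{j+1}).$$

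For large $n$, these imply $V_{j+1}\le C(1+Y_j+\iota V_j)$. Hence $U_j=Y_j+2C_1\iota V_j$ satisfies

$$U_{j+1}\le(1-8g^2)U_j+C\iota .$$

By (7), $U_0\le Cn$. Since $(1-8g^2)^k\le n^{-8}$, we obtain $U_k\le C\iota$. Thus $Y_k\le C\iota$ and $V_k\le C$.

*Step 3: the last two epochs.* The operator $I-G/\mu$ annihilates $f$. By Lemma 4 and (10), the rescaled output has

$$z=O_2(\iota),\qquad s=-\chi\beta_k/\mu+O_2(\iota).$$

By (9) and Markov's inequality, with probability at least $1-\epsilon/2$ we have $|s|\ge\epsilon/C$ and $\|z\|\le C\iota/\epsilon$.

Now $v=(s/\rho)X\mathbf e+Xz$, with $\|X\mathbf e\|^2\ge\rho$ and $\|Xz\|^2\le2\|z\|^2$. So the squared sine of the angle between $v$ and $X\mathbf e$ is at most $2\rho\|z\|^2/s^2$. It follows that

$$R(v_T)\ge\frac{\langle X\mathbf e,v\rangle^2}{\|v\|^2}\ge\rho\Big(1-\frac C{\epsilon^4}\Big(\frac{\log^2\rho}\rho+\frac{\rho^2}n\Big)\Big).$$

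Since $\gamma_1\le\rho+2$, this is at least $(1-\epsilon)\gamma_1$ for small $c$ and large $n$.

Finally, undo the rescaling. By (7), $\mathbb E\|X^\top v_T\|^2\le C64^{-k}$, and $k\ge64\log n$. Also $\|X^\top v_0\|^2\ge\|v_0\|^2/2\ge1$ with probability $1-o(1)$. Markov's inequality gives the claim about the loss. ∎

### B.3 Reshuffled SGD with equal norms

We may assume that $n$ is large. Here $\Lambda=I$, $\Xi=0$ and $\nu=(1+1/\rho)s$. Put $m=\log n$ and $\Gamma=\sqrt{40m}$, and define the cone

$$\mathcal K=\{v:|s|\le\Gamma\|z\|\}.$$

By (4), $R\le2+80m$ on $\mathcal K$. Since $\|v\|^2\le\|z\|^2+2s^2/\rho$ and $m/\rho\to0$,

$$s^2\le20m\|v\|^2\quad\Longrightarrow\quad v\in\mathcal K.\tag{11}$$

**Lemma 5 (Slow epochs).** *An epoch with $\omega\le m/\rho$ maps $\mathcal K$ into itself, for every order.*

**Lemma 6 (All other epochs).** *An epoch with $\omega>m/\rho$ sends any fixed $v$ into $\mathcal K$ with probability at least $1-C/m$.*

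*Proof of Theorem 3.* We have $s^2\le\nu^2\le R(v)\|v\|^2$ and $\theta\le3$. By Lemma 1(iii) and (11), $v_0\in\mathcal K$ with probability at least $1-C/m$. If every epoch is slow, Lemma 5 finishes the proof. Otherwise, apply Lemma 6 to the last epoch that is not slow, conditionally on its input, and Lemma 5 to the later epochs. ∎

## C Proofs of the Auxiliary Lemmas

### C.1 Proof of Lemma 2

Assume $v\ne0$, and scale it so that $r=X^\top v$ is a unit vector. Put $N=\|v\|^2\ge1/\gamma_1$.

Let $\bar v=(I-\omega pH)v$, $\bar r=X^\top\bar v$, $\bar N=\|\bar v\|^2$ and $\bar L=\|\bar r\|^2$. By (6), $\omega p\gamma_1\le1/4$. Hence $\bar N\in[N/2,N]$ and $\bar L\in[1/2,1]$, and $R(\bar v)\le R(v)$ by Lemma 1(iv).

Let $y_i$ be $r_i$ times the number of occurrences of $i$ in the batch, and let $\tilde y=y-pr$. Then $\tilde y$ is a sum of $b$ independent centered vectors, and $v'=\bar v-\omega X\tilde y$.

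*The loss.* We have $\|X^\top v'\|^2=\bar L(1-A+B)$, where

$$A=2\omega\langle\bar r,K\tilde y\rangle/\bar L,\qquad B=\omega^2\|K\tilde y\|^2/\bar L .$$

These satisfy $\mathbb EA=0$, $A^2\le4B$ and $\mathbb EB\le2\kappa$.

*The norm.* Let $J=\sum_jr_{i_j}^2$ and $U=\sum_{j\ne l}r_{i_j}r_{i_l}K_{i_ji_l}$. Then

$$\|X\tilde y\|^2\ge\tfrac12\|Xy\|^2-p^2\gamma_1\ge W:=\tfrac12(\lambda J+U)-p^2\gamma_1 .$$

Since $\mathbb EJ=p$ and $\mathbb EU\ge0$, (6) gives $\mathbb EW\ge\lambda p/4$. By Lemma 1(ii), $\operatorname{Var}J\le p\sigma^2N^2$. Counting pairs of terms of $U$ that share two indices or one,

$$\operatorname{Var}U\le2p^2\sum_{i,j}r_i^2r_j^2K_{ij}^2+4p^3\sum_ir_i^2(Kr)_i^2\le2p^2\sigma^4N^2+4p^3\sigma^2\le6\lambda^2p\sigma^2N^2 .$$

The middle step uses Lemma 1(ii) and $|(Kr)_i|\le\sigma$. The last uses (6) and $\gamma_1N\ge1$. Similarly,

$$\operatorname{Var}\langle\bar r,\tilde y\rangle\le p\sum_i\bar r_i^2r_i^2\le p\sigma^2N^2 .$$

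Define

$$\hat N=\bar N+\omega^2\lambda p/4,\qquad D=\big(-2\omega\langle\bar r,\tilde y\rangle+\omega^2(W-\mathbb EW)\big)/\hat N .$$

Then $\|v'\|^2\ge\hat N(1+D)$ and $\mathbb ED=0$. Since $\omega\lambda\le4$, the variance bounds give $\mathbb ED^2\le C\kappa$.

*The potential.* Let $u=M\hat N/\bar L$, so that $u\ge M/R(v)+m\kappa/4$. We claim that

$$\Phi(v')\le e^{-u}-ue^{-u}(D+A)+C(D^2+B).\tag{12}$$

If $D^2+B>1/100$, the right side is at least $C(D^2+B)-|D|-2\sqrt B\ge1$ for large $C$.

Otherwise, define $t$ by $1+t=(1+D)/(1-A+B)$. Then $t\ge-1/2$, and both $t^2$ and $|t-D-A|$ are $O(D^2+B)$. Taylor's theorem gives

$$\Phi(v')\le e^{-u(1+t)}\le e^{-u}-ue^{-u}t+\tfrac12u^2e^{-u/2}t^2 .$$

This proves (12), because $ue^{-u}$ and $u^2e^{-u/2}$ are bounded. Taking expectations in (12) proves the lemma. ∎

### C.2 Proof of Lemma 3

Again let $\|r\|=1$. Put

$$u=M\|v\|^2,\qquad A_i=2\omega r_i(Kr)_i,\qquad B_i=\omega^2\sigma^2r_i^2,\qquad t_i=mB_i .$$

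Then $A_i^2\le4B_i$. If sample $i$ is drawn, then $\|X^\top v'\|^2\le Q_i:=1-A_i+B_i\le2+2B_i$. Since $\omega\lambda>4$, also $\|v'\|^2\ge\|v\|^2+\omega^2\lambda r_i^2/2$. So $u_i:=M/R(v')$ satisfies

$$u_i\ge(u+t_i/2)/Q_i\ge\min\{u/2,\,m/4\}.$$

If $u\ge\sqrt m/160$, then $\Phi(v')\le e^{-\sqrt m/320}$ and we are done. Otherwise,

$$|uA_i|\le\sqrt{t_i}/80,\qquad u_i-u\ge(uA_i+3t_i/8)/Q_i .$$

There are two kinds of samples.

- If $t_i>1$, the numerator is at least $t_i/4$ and $Q_i\le4t_i$. Hence $e^{u-u_i}\le e^{-1/16}\le1-1/20$.
- If $t_i\le1$, then $Q_i\in[1/2,2]$ and $|1/Q_i-1|\le5\sqrt{B_i}$. Hence $u_i-u\ge uA_i-10uB_i+3t_i/16\ge uA_i+t_i/8$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $e^{u-u_i}\le1-uA_i-t_i/20$.

Let $S=\{i:t_i\le1\}$, $k=n-|S|$ and $\tau=\sum_{i\in S}t_i=m\omega^2\sigma^2\|r_S\|^2$. Here $r_S$ is $r$ with the entries outside $S$ set to zero. Since $K\succeq0$ and $\|Kr_{S^c}\|\le\sigma\|r_{S^c}\|_1\le\sigma\sqrt k$,

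$$-u\sum_{i\in S}A_i=-2u\omega\langle r_S,Kr\rangle\le2u\omega\sigma\|r_S\|\sqrt k\le\frac{\sqrt{\tau k}}{80}\le\frac{\tau+k}{160}.$$

Therefore $\sum_i(e^{u-u_i}-1)\le-(\tau+k)/40$. Finally $\tau+k\ge1$, because $k=0$ forces $\tau=m\omega^2\sigma^2\ge1$. Averaging over $i$ completes the proof. ∎

### C.3 Proof of Lemma 4

We first show that one epoch at a rate $\omega\in[0,2]$ gives

$$\begin{aligned}a'&=a-\omega\Pi\Lambda a+O_2\big(\sqrt{\omega/\rho}\,|\nu|+\sqrt\delta\,\|a\|\big),\\ s'&=-\langle\mathbf e,\Lambda a\rangle+O_2\big(e^{-\omega\rho}|\nu|+\sqrt\delta\,\|a\|\big).\end{aligned}\tag{13}$$

This is trivial for $\omega=0$, so let $\omega>0$.

Suppose $\Xi=0$. For $y\perp\mathbf 1$ and $j\ne l$, we have $\mathbb Ey_{\pi_j}y_{\pi_l}=-\|y\|^2/(n(n-1))$. So any fixed weights $h_j$ satisfy

$$\mathbb E\Big(\sum_jh_jy_{\pi_j}\Big)^2\le\frac{\|h\|^2\|y\|^2}{n-1}.$$

Since $\sum_{j\ge0}q^{2j}\le1/(\omega\delta)$, this gives $n\mathbb EN_t^2\le2\omega\delta\|a\|^2$. Substituting in (5) proves (13).

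For general $\Xi$, index the samples in visiting order, and let $L$ be the strictly lower triangular part of $K$. The steps satisfy $(I+\omega L)\psi=\omega Ka$. The symmetric part of $I+\omega L$ is at least $(1-\delta-n^{-2})I$, so $\|(I+\omega L)^{-1}\|\le2$.

Let $L_0,\psi_0$ correspond to $\Xi=0$. Then $\|\psi_0\|\le C\rho\|a\|$, and

$$\psi-\psi_0=\omega(I+\omega L)^{-1}\big(\Xi a-(L-L_0)\psi_0\big).$$

Since $\|\Xi\|_F\le n^{-2}$, the vector $a'$ changes by $O(\rho n^{-2}\|a\|)$ and $s'$ by $O(\rho^2n^{-2}\|a\|)$. Both changes are absorbed in (13).

Now apply (13) at rate $\omega_0$. We have $\|a\|+|\nu|\le C[v]$, and both $\sqrt{\omega_0/\rho}$ and $e^{-\omega_0\rho}$ are at most $\omega_0$. Hence

$$a'=a+O_2(\iota[v]),\qquad\nu'=s'+\langle\mathbf e,\Lambda a'\rangle=O_2(\iota[v]).$$

Apply (13) again at rate $\omega$, conditionally on the first epoch. All its errors are $O_2(\iota[v])$. Since $\|a-z\|\le\iota[v]$, the lemma follows. ∎

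### C.4 Proof of Lemma 5

Let $\omega>0$ and put $\kappa=1-q^n$. Then $\kappa\ge\frac12\min\{1,\omega\rho\}$, so $\omega\rho\le2m\kappa$. Since $\sum_{j<n}q^{2j}\le\kappa/(\omega\delta)$, Cauchy–Schwarz gives, for every order and every $t$,

$$\sqrt n|N_t|\le\sqrt{\omega\rho\kappa}\,\|z\|\le\sqrt{2m}\,\kappa\|z\|\le\kappa\Gamma\|z\|/4 .$$

Let $v\in\mathcal K$. By (5),

$$|s'|\le|1-\kappa(1+1/\rho)|\,|s|+\kappa\Gamma\|z\|/4\le(1-\kappa/4)\Gamma\|z\|,$$

because $|1-\kappa(1+1/\rho)|\le1-\kappa/2$. Also by (5), for large $n$,

$$\|\psi\|\le4\omega\Gamma\|z\|\le(8m\Gamma/\rho)\,\kappa\|z\|\le\kappa\|z\|/4 .$$

So $\|z'\|\ge(1-\kappa/4)\|z\|$, and $v'\in\mathcal K$. ∎

### C.5 Proof of Lemma 6

Assume $v\ne0$. Let $\alpha_t=a_{\pi_t}$ and $\alpha'_t=a'_{\pi_t}$. Let $y_t$ be $\delta$ times the sum of the coefficients after $t$ steps. Then

$$y_t=qy_{t-1}-\omega\delta\alpha_t,\qquad\alpha'_t=(1-\omega)\alpha_t-\omega y_{t-1},\qquad s'=\sqrt n\,y_n .$$

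We verify the condition in (11).

**Case $\omega>1/\delta$.** Here $\omega\ge4$, so step $t$ raises $\|v\|^2$ by at least $\psi_t^2/2$. Thus $\|v'\|^2\ge\|a\|^2+\psi_n^2/2$.

From $\psi_n=\omega(\alpha_n+y_{n-1})$ we get $y_n=-\alpha_n+(1/\omega-\delta)\psi_n$. With probability at least $1-1/m$ we have $n\alpha_n^2\le m\|a\|^2$. On this event, using $n\delta^2\le1$,

$$s'^2\le2m\|a\|^2+2\psi_n^2\le4m\|v'\|^2 .$$

**Case $m/\rho<\omega\le1/\delta$.** Now $q\in[0,1)$. Extend $\alpha$ with period $n$, and let $y^\circ$ be the unique $n$-periodic solution of the recursion for $y$. Norms below are taken over one period. Put

$$\alpha_t^\circ=(1-\omega)\alpha_t-\omega y^\circ_{t-1},\qquad\tau=y_0-y_0^\circ,\qquad h_t=q^{t-1}.$$

Then $y_n=y_n^\circ+q^n\tau$ and $\alpha'=\alpha^\circ-\omega\tau h$. We show that each of the following fails with probability at most $C/m$:

$$n(y_n^\circ)^2\le m\|y^\circ\|^2,\qquad\langle\alpha^\circ,h\rangle^2\le\tfrac14\|\alpha^\circ\|^2\|h\|^2,\qquad\|y^\circ\|^2\le4\|\alpha^\circ\|^2 .\tag{14}$$

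*First inequality.* A cyclic shift of the order preserves its law, and it shifts $y^\circ$ and $\alpha^\circ$ cyclically. At most a fraction $1/m$ of the shifts can violate the inequality.

*Second inequality.* By Young's convolution inequality, the average of $\langle\alpha^\circ,h\rangle^2$ over shifts is at most $\|h\|_1^2\|\alpha^\circ\|^2/n$. Summing the geometric series gives $\|h\|_1^2\le2\|h\|^2/(\omega\delta)$. The failure probability is therefore at most $8/(\omega\rho)\le8/m$.

*Third inequality.* Let $\nabla y_t=y_t-y_{t-1}$ and $\beta=(\omega-1)/(\omega\delta)$. The recursion gives $\alpha_t^\circ=-y_{t-1}^\circ+\beta\nabla y_t^\circ$. Let $\varrho(y)=\sum_ty_ty_{t-1}/\|y\|^2$ denote cyclic autocorrelation. Summing over a period and using $\beta^2+\beta\ge-1/4$,

$$\|\alpha^\circ\|^2=\|y^\circ\|^2+(\beta^2+\beta)\|\nabla y^\circ\|^2\ge\tfrac12\big(1+\varrho(y^\circ)\big)\|y^\circ\|^2 .$$

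The autocorrelation is the mean of $\cos\varphi$ under the normalized power spectrum. Passing from $\alpha$ to $y^\circ$ reweights this spectrum by $(1+q^2-2q\cos\varphi)^{-1}$, which is nondecreasing in $\cos\varphi$. Hence $\varrho(y^\circ)\ge\varrho(\alpha)$.

Next, $\sum_t\alpha_t\alpha_{t-1}\ge Z:=\sum_tz_{\pi_t}z_{\pi_{t-1}}$. In $\mathbb EZ^2$, the $3n$ terms with overlapping indices are each at most $\|z\|^4/(n(n-1))$. Since $z\perp\mathbf 1$, each other term equals

$$\frac{3\|z\|^4-6\sum_iz_i^4}{n(n-1)(n-2)(n-3)} .$$

So $\mathbb EZ^2\le C\|z\|^4/n$. Thus $\varrho(\alpha)\ge-1/2$ except with probability $C/n$, which gives the third inequality.

Now assume (14). Its second inequality implies $2\|a'\|^2\ge\|\alpha^\circ\|^2+\omega^2\tau^2$, since $\|h\|\ge1$. Moreover, $q^{2n}\le e^{-2m}=n^{-2}$ and $\omega^{-2}\le\rho^2\le n$. Therefore

$$s'^2\le2n(y_n^\circ)^2+2nq^{2n}\tau^2\le(16m+4)\|a'\|^2\le20m\|v'\|^2 .$$

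By (11), $v'\in\mathcal K$. ∎
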